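\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ve{\varepsilon}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}

\title{How many evaluations of the adjoint are needed to solve linear
equations in a Hilbert space?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle\thispagestyle{empty}

\begin{abstract}
\footnote{Math subject classification: 47A52 \quad 65J10 \quad 65J20 \quad 65Y20}
\footnote{key words: iterative methods, ill-posed problems, adjoint-free
methods, randomized algorithms, unbounded operators.}
We consider iterative processes that know a bounded operator $A$ in a real,
separable, infinite-dimensional Hilbert space only through exact evaluations
of $A$ and $A^*$. To converge for every solvable equation $Au=f$, a randomized
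process needs exactly one evaluation of $A^*$, and a deterministic process
needs infinitely many. Without $A^*$, every process fails with probability one
on some uniquely solvable integral equation with a continuous kernel. One
evaluation also suffices for noisy data, and for closed, densely defined
operators if suitable sequences in the domains of $A$ and $A^*$ are given.
\end{abstract}

\section{Introduction}\label{S:1}

Let $H$ be a real, separable, infinite-dimensional Hilbert space, and let the
linear equation
\be\label{e1} Au=f \ee
be solvable. Its solution of minimal norm is denoted by $y$. Ramm \cite{R}
proved that one iterative process solves all such equations with closed,
densely defined operators, however ill-posed they are.

\setcounter{theorem}{-1}
\begin{theorem}\label{T:0}
Let $A$ be closed and densely defined, let $a>0$, $v_0=0$, and
\be\label{e2}
 v_{k+1}=\mathop{\rm argmin}_{v\in D(A)}
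 \big(\|Av-f\|^2+a\|v-v_k\|^2\big).
\ee
If \eqref{e1} is solvable, then $\|v_k-y\|\to0$.
\end{theorem}

This is the iterated Tikhonov method; see also \cite{HG}. Each step inverts
$A^*A+aI$. For selfadjoint $A$, a process involving $A$ alone is also given in
\cite{R}. In applications one often has an experiment or a computer code that
returns $Ax$, and nothing that returns $A^*x$ (see \cite{HHT}). The aim of
this paper is to determine how much of $A^*$ is needed for a result as general
as Theorem~\ref{T:0}.

Particular methods without $A^*$ are known to fail. Seidman \cite{S} showed
that least squares on increasing subspaces may diverge. Aspri, Korolev and
Scherzer \cite{AKS} studied regularization from pairs $(x,Ax)$. They proved
convergence under additional assumptions, and observed that the dual least
squares method, which always converges, cannot be realized from such pairs.
Positive results without the adjoint are also known for matrices \cite{LST}
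and for operators with a known smoothing property \cite{BHOT}.

There are also lower bounds valid for all methods. A $d\times d$ system may
require of order $d$ evaluations of $A$ (\cite{DEM}; see also \cite{HHT}).
Such bounds restrict the speed of convergence, which for ill-posed problems is
arbitrarily slow even with $A^*$, but they do not exclude convergence.
Nonconvergence theorems for boundedly invertible systems given by their matrix
entries are proved in \cite{BCHNS}. They do not apply here, because such
systems are solved by least squares once whole vectors $Ax$ are available. To
our knowledge, it was not known whether some method without $A^*$ converges
for every solvable equation.

We use the following definition. A \emph{process} is given $f$ and a random
element $\omega$ of a standard Borel space. At step $n$ it chooses $x_n\in H$
and asks either for $h_n=Ax_n$ (a \emph{forward evaluation}) or for
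$h_n=A^*x_n$ (an \emph{adjoint evaluation}). These choices are Borel functions
of $(\omega,f,h_1,\dots,h_{n-1})$. It then returns $u_n\in H$, a Borel
function of $(\omega,f,h_1,\dots,h_n)$. These functions and the law of
$\omega$ do not depend on $A$. A process is \emph{deterministic} if it does
not use $\omega$, and it is a \emph{forward process} if it makes no adjoint
evaluations.

Evaluations are exact. No linearity, continuity, or bound on memory or work is
assumed. Thus forward processes include Krylov methods based on $A$, random
search, and every method that learns from training pairs $(x_n,Ax_n)$.

Our main result is that the least number of adjoint evaluations with which all
solvable equations with bounded operators can be solved is one if
randomization is allowed, and is infinite otherwise. It consists of three
theorems.

\begin{theorem}\label{T:1}
Let $H=L^2(0,1)$. For every forward process there is an injective integral
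operator $A$, with dense range and with a kernel continuous on $[0,1]^2$, such
that the equation $Au=1$ has a continuous solution $y$ and
\be\label{e3}
 \lim_{\ve\to0}\ \liminf_{n\to\infty}\ \PP(\|u_n-y\|<\ve)=0 .
\ee
In particular, $\PP(u_n\to y)=0$, and $u_n$ does not converge to $y$ in
probability.
\end{theorem}

Since a process may begin by choosing at random one of countably many
processes, a single equation defeats any countable family of forward
processes.

Now let $A$ be closed and densely defined. Suppose that we are given an
orthonormal basis $e_i\in D(A)$ of $H$, and vectors $w_j\in D(A^*)$ such that
\be\label{e4}
 \mathrm{span}\{w_j\}\ \hbox{is a core for }A^*,\qquad
 \sum_j\big(\|w_j\|^2+\|A^*w_j\|^2\big)<\infty .
\ee
A core is a subspace of the domain that is dense in the graph norm. Such
sequences always exist. For bounded $A$ they carry no information about $A$,
since one may take any orthonormal basis and $w_j=2^{-j}e_j$. Let $\gamma_j$
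be independent standard normal variables, and put
\be\label{e5}
 g=\sum_j\gamma_jw_j,\qquad
 s_n=\Big(\|A^*g\|^2-\sum_{i\le n}(g,Ae_i)^2\Big)^{1/2},\qquad
 a_n=s_n+\frac1n .
\ee
By \eqref{e4}, the series for $g$ converges almost surely in the graph norm of
$A^*$.

\begin{theorem}\label{T:2}
Let $A$ be closed and densely defined, let $e_i,w_j$ be as above, and let
$u_n$ minimize
\be\label{e6}
 \sum_j(Au-f,w_j)^2+a_n\|u\|^2,\qquad u\in\mathrm{span}\{e_1,\dots,e_n\}.
\ee
Then, with probability one, $\|u_n-y\|\to0$ for all $f\in R(A)$
simultaneously.
\end{theorem}

Here $u_n$ depends on $A$ only through $Ae_1,\dots,Ae_n$ and the single number
$\|A^*g\|$. It is essential that $g$ is random.

\begin{theorem}\label{T:3}
For every deterministic process there are a compact injective operator $A$ and
$f\in R(A)$ for which the process either makes infinitely many adjoint
evaluations or fails to converge to $y$, even weakly.
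\end{theorem}

These theorems are proved in Section~\ref{S:2}. Section~\ref{S:3} treats noisy
data: the same number $\|A^*g\|$ allows one to carry out process \eqref{e2}
itself, with no loss in the order of accuracy. In Section~\ref{S:4} we
determine which bounded Borel sets of admissible solutions make the adjoint
unnecessary, for injective operators and deterministic processes that tolerate
small errors. We do not estimate the number of forward evaluations.

\section{Proofs}\label{S:2}

Let $P_n$ be the orthoprojector onto $\mathrm{span}\{e_1,\dots,e_n\}$, and put
$$\tau_n^2=\sum_j\|(I-P_n)A^*w_j\|^2 .$$
The number $\tau_n$ measures the part of $A$ not seen in the first $n$ forward
evaluations. Estimating a norm by a random vector is a classical idea
(\cite{D}, \cite[Section 4.3]{HMT}). We need one vector to serve for all $n$.

\begin{lemma}\label{L:1}
With probability one, $s_n\to0$, and there is $n_0$ such that
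$\tau_n\le s_n^{2/3}$ for all $n\ge n_0$.
\end{lemma}

\begin{proof}
We have $s_n=\|(I-P_n)A^*g\|$. Hence $s_n$ and $\tau_n$ decrease to zero, and
$\EE s_n^2=\tau_n^2$. If $\tau_n>0$, then $s_n^2/\tau_n^2$ is distributed as
$\sum\lambda_i\gamma_i^2$ with $\lambda_i\ge0$ and $\sum\lambda_i=1$. Thus
$$\EE e^{-ts_n^2/\tau_n^2}=\prod_i(1+2t\lambda_i)^{-1/2}\le(1+2t)^{-1/2},
\qquad t>0.$$
Markov's inequality with $t=1/(2\ve^2)$ gives $\PP(s_n\le\ve\tau_n)\le2\ve$.

The sets $I_k=\{n:2^{-k-1}<\tau_n\le2^{-k}\}$ are finite. If $I_k$ is not
empty, let $n_k$ be its largest element. Then
$\PP(s_{n_k}\le2^{-3k/2})\le4\cdot2^{-k/2}$. By the Borel--Cantelli lemma,
almost surely
$$s_n\ge s_{n_k}>2^{-3k/2}\ge\tau_n^{3/2}\qquad(n\in I_k)$$
for all large $k$. If $\tau_n=0$, the required inequality is obvious.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:2}]
Fix $g$ for which Lemma~\ref{L:1} holds. Define the bounded operator
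$G:H\to\ell^2$ by $Gu=((u,A^*w_j))_j$. Then $\|G(I-P_n)\|\le\tau_n$. By
\eqref{e4}, the span of the vectors $A^*w_j$ is dense in $R(A^*)$, so the null
spaces $N(G)$ and $N(A)$ coincide. If $f=Ay$, the sum in \eqref{e6} equals
$\|G(u-y)\|^2$. Comparing $u_n$ with $P_ny$, we get
\be\label{e7}
 \|G(u_n-y)\|^2+a_n\|u_n\|^2\le(\tau_n^2+a_n)\|y\|^2 .
\ee
For $n\ge n_0$ one has $\tau_n^2/a_n\le s_n^{1/3}\to0$. Therefore
$Gu_n\to Gy$ and $\limsup\|u_n\|\le\|y\|$. Every weak limit point $v$ of $u_n$
satisfies $v-y\in N(A)$ and $\|v\|\le\|y\|$, so $v=y$. Weak convergence and
the bound on the norms give $\|u_n-y\|\to0$.
\end{proof}

The proof of Theorem~\ref{T:1} has three parts. First we construct equations
whose solutions record whether certain sets of integers are finite. Then we
add random terms that keep this record in the solution but make exact
evaluations as uninformative as noisy ones. Finally we use a diagonal
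argument. Its model is the classical fact that finiteness of a set cannot be
decided in the limit from initial segments of the set (cf.~\cite{G}).

Let $\Theta$ be the space of all families
$\theta=(\theta_{mj})_{1\le j\le m<\infty}$ of subsets of $\{0,1,2,\dots\}$
that contain $0$. It carries the metrizable topology of pointwise convergence
of indicator functions. Let $b$ be the first unit vector of $\ell^2$.

\begin{lemma}\label{L:2}
There are operators $B_\theta$, $\theta\in\Theta$, and orthoprojectors
$\Pi_{mj}$ in $\ell^2$ with the following properties.

a) $\|B_\theta\|\le3$, each row of $B_\theta$ has $\ell^1$-norm at most $3$,
and $\theta\mapsto B_\theta x$ is continuous for every $x$.

b) $B_\theta$ is injective and has dense range.

c) The equation $B_\theta z=b$ has a solution $z_\theta\in\ell^1$, and
$\|\Pi_{mj}z_\theta\|$ equals $4^{-m}$ if $\theta_{mj}$ is finite and $0$ if
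$\theta_{mj}$ is infinite.
\end{lemma}

\begin{proof}
Call the first coordinate $t$. Divide the others into groups indexed by
$(m,j)$, and name the coordinates in each group $p_n$, $n\ge0$, and $q_n$,
$n\ge1$. Let $\Pi_{mj}$ project onto the coordinates $p_n$ of the group
$(m,j)$. Primes will denote the coordinates of the image under $B_\theta$. Put
$t'=t$. In the group $(m,j)$, with $S=\theta_{mj}$ and $c=4^{-m}$, put
\begin{align*}
 &p_n'=p_n,\quad q_n'=q_n &&\hbox{if } n\notin S,\\
 &p_n'=2^{-n}(p_n-ct)+q_l,\quad q_l'=2^{-l}p_n
   &&\hbox{if $n<l$ are consecutive in $S$},\\
 &p_n'=2^{-n}(p_n-ct) &&\hbox{if } n=\max S .
\end{align*}

a) The bound for the rows is clear. Since $\sum_m m4^{-m}<1/2$, each column
has $\ell^1$-norm at most $2$. Hence $\|B_\theta\|\le\sqrt6$. The column of
$q_l$ is determined by $S\cap[0,l]$. For $N\ge n$, the column of $p_n$ is
determined by $S\cap[0,N]$ up to an error of norm at most $2^{-N}$. The column
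of $t$ is the sum of a uniformly convergent series of continuous functions of
$\theta$. So every column is continuous in $\theta$, and a) follows.

b) The subspace $t=0$ is invariant, and on it $B_\theta$ is an orthogonal sum
of invertible blocks of sizes one and two. Together with $t'=t$, this gives
b).

c) The solution has $t=1$. In each group, $q_l=2^{-n}c$ for consecutive
elements $n<l$ of $S$, and $p_{\max S}=c$ if $S$ is finite. All other
coordinates vanish. The group contributes at most $3c$ to the $\ell^1$-norm.
\end{proof}

Split the trigonometric basis of $L^2(0,1)$ into two infinite sequences, the
first of which begins with the function $1$. This identifies $H$ with
$\ell^2\oplus\ell^2$, and the function $1$ with $(b,0)$. Let
$\Lambda=\mathrm{diag}(1,\frac12,\frac14,\dots)$. Let $V$ and $W$ be
independent infinite matrices of independent standard normal variables, the
columns of $V$ being indexed by the basis of $H$. For $\xi=(x,x')\in H$ put
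\be\label{e8}
\begin{gathered}
 \Gamma=\Lambda V(\Lambda\oplus\Lambda),\qquad C\xi=x'+\Gamma\xi,\\
 A_\theta\xi=\big(\Lambda B_\theta x+\Lambda W\Lambda C\xi,\ \Lambda C\xi\big).
\end{gathered}
\ee
The entries of $\Gamma$ and of $\Lambda W\Lambda$ are almost surely absolutely
summable. The event $E=\{\sum_{i,k}|\Gamma_{ik}|<1/2\}$ has positive
probability. Indeed, the sum over all but finitely many entries has an
arbitrarily small mean, and the remaining entries are independent of it and
are small with positive probability. Unless stated otherwise, $V$ is
conditioned on $E$.

On $E$, the map $\xi\mapsto(x,C\xi)$ is an isomorphism of $H$. In these
variables $A_\theta$ is triangular, with diagonal entries $\Lambda B_\theta$
and $\Lambda$. So it is injective and has dense range. The equation
$A_\theta u=(b,0)$ has the solution
\be\label{e9}
 y=(z_\theta,x'),\qquad \hbox{where } x' \hbox{ is determined by } Cy=0 .
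\ee
Here $x'=-\Gamma y\in\ell^1$. The rows of $B_\theta$ and of $C$ are bounded in
$\ell^1$, so the entries of $A_\theta$ are absolutely summable. The basis
functions are continuous and uniformly bounded. Hence $A_\theta$ has a
continuous kernel and $y$ is continuous. Thus, almost surely, $A_\theta$ is an
operator of the kind required in Theorem~\ref{T:1}.

Fix a forward process and apply it to the equation $A_\theta u=1$. Let
$\nu_{\theta,n}$ be the law of $u_n$ when $\omega,V,W$ are random and
independent. We write $d(\mu,\nu)=\sup_X|\mu(X)-\nu(X)|$ for the total
variation distance.

\begin{lemma}\label{L:3}
For every $n$, the map $\theta\mapsto\nu_{\theta,n}$ is continuous with
respect to $d$.
\end{lemma}

\begin{proof}
We use a standard property of a matrix $Z$ of independent standard normal
variables.

\medskip
(G) \emph{Let $v_k$ be a Borel function of $Zv_1,\dots,Zv_{k-1}$. On the event
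that $v_1,\dots,v_k$ are linearly independent, let $\hat v_k$ be the last
vector of their Gram--Schmidt orthonormalization. Then, given
$Zv_1,\dots,Zv_{k-1}$, the sequence $Z\hat v_k$ has the standard normal
product law $\mathcal N(0,I)$.}
\medskip

To see this, let $P$ project onto the span of $v_1,\dots,v_{k-1}$. Given the
first $k-1$ products, $Z$ is distributed as $ZP+Z'(I-P)$, where $ZP$ is known
and $Z'$ is an independent copy of $Z$. This follows by induction, because
$v_k$ is a fixed vector under the conditional law, and it implies (G). Our
vectors will lie in the range of $\Lambda$ or of $\Lambda\oplus\Lambda$, so
all the products are defined by absolutely convergent series.

We may assume that the vectors $\xi_k=(x_k,x_k')$ at which the process
evaluates $A_\theta$ are linearly independent. Indeed, the value at a
dependent vector is already known, and the process may ask instead for the
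value at the first basis vector outside the current span. Put $c_k=C\xi_k$.

We claim that, for each $\theta$, the vectors $c_k$ are almost surely linearly
independent. Since $\PP(E)>0$, it suffices to prove this without conditioning
on $E$. Fix $\omega$ and $W$. Then $A_\theta\xi_k$ is a function of $\xi_k$
and $\Gamma\xi_k$. So (G) applies to $V$ and the linearly independent vectors
$v_k=(\Lambda\oplus\Lambda)\xi_k$. Given the past, $c_k$ is therefore Gaussian
with covariance $\sigma^2\Lambda^2$ for some $\sigma>0$. Such a law gives
measure zero to the finite-dimensional span of $c_1,\dots,c_{k-1}$. This
proves the claim.

Now fix $\omega$ and $V$. The run of the process is determined by the
sequences
$$\eta_k=B_\theta x_k+W\Lambda c_k .$$
The vectors $\xi_k$ and $c_k$ are functions of $\eta_1,\dots,\eta_{k-1}$, and
these functions do not depend on $\theta$. Suppose that $c_1,\dots,c_k$ are
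linearly independent. Let $\sum_{i\le k}\lambda_i\Lambda c_i$, with
$\lambda_k>0$, be the last vector of the orthonormalization of
$\Lambda c_1,\dots,\Lambda c_k$, and put $\hat x_k=\sum_{i\le k}\lambda_ix_i$.
Given the past, $\sum_{i\le k}\lambda_i\eta_i$ determines $\eta_k$, and by (G)
its law is $\mathcal N(B_\theta\hat x_k,I)$. The distance $d$ between
$\mathcal N(h,I)$ and $\mathcal N(h',I)$ is at most $\|h-h'\|$. Hence, for the
same past, the conditional laws of $\eta_k$ under $\theta$ and $\theta'$ are
at distance at most $\min\{1,\|(B_\theta-B_{\theta'})\hat x_k\|\}$.

Couple the two runs step by step until they first differ, and then average
over $\omega$ and $V$. By the claim,
\be\label{e10}
 d(\nu_{\theta,n},\nu_{\theta',n})\le
 \sum_{k=1}^n\EE_\theta\min\{1,\|(B_\theta-B_{\theta'})\hat x_k\|\},
\ee
where the expectation refers to the run with $\theta$. By Lemma~\ref{L:2}a)
and dominated convergence, the right side tends to zero as $\theta'\to\theta$.
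\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:1}]
Put $r_m=4^{-m}/2$. For $u=(x,x')\in H$, let $J_m(u)$ be the least $j\le m$
with $\|\Pi_{mj}x\|<r_m$, and let $J_m(u)=0$ if there is no such $j$.

We construct integers $0=N_0<N_1<\dots$ and families $\theta^n\in\Theta$ whose
sets lie in $[0,N_{n-1}]$. All the sets of $\theta^1$ are $\{0\}$. Given
$\theta^n$, use Lemma~\ref{L:3} to choose $N_n>N_{n-1}$ so that
\be\label{e11}
 d(\nu_{\theta,n},\nu_{\theta^n,n})\le 1/n
\ee
whenever $\theta_{mj}\cap[0,N_n)=\theta^n_{mj}$ for all $m,j$. For every $m$,
choose $j(m,n)\in\{1,\dots,m\}$ with
\be\label{e12}
 \nu_{\theta^n,n}\{u:J_m(u)=j(m,n)\}\le 1/m .
\ee
Obtain $\theta^{n+1}$ from $\theta^n$ by adding $N_n$ to the set with index
$(m,j(m,n))$, for every $m$. Finally, put
$\theta_{mj}=\bigcup_n\theta^n_{mj}$. For this $\theta$, \eqref{e11} holds for
all $n$.

Fix $m$. At least one of the sets $\theta_{m1},\dots,\theta_{mm}$ is infinite.
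Let $\theta_{mj_m}$ be the first such set. Then $j(m,n)=j_m$ for infinitely
many $n$. By \eqref{e9} and Lemma~\ref{L:2}c), the inequality $\|u-y\|<r_m$
implies $J_m(u)=j_m$, whatever $V$ and $W$ are. Therefore \eqref{e11} and
\eqref{e12} give
$$\liminf_{n\to\infty}\PP_{\omega,V,W}(\|u_n-y\|<r_m)\le1/m .$$
Put $\pi_m(V,W)=\liminf_n\PP_\omega(\|u_n-y\|<r_m)$. By Fatou's lemma,
$\EE\pi_m\le1/m$. Hence $\inf_m\pi_m=0$ for almost all $(V,W)$. For almost
every $(V,W)$, then, the operator $A=A_\theta$ is of the required kind and
satisfies \eqref{e3}. This excludes convergence in probability. Another use of
Fatou's lemma gives $\PP_\omega(u_n\to y)\le\inf_m\pi_m=0$.
\end{proof}

The kernel in Theorem~\ref{T:1} cannot be made H\"older continuous. For a
H\"older kernel and the Haar basis one has $\|A(I-P_n)\|=O(n^{-\alpha})$ with
some $\alpha>0$. The argument that follows \eqref{e7} then shows that the
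minimizers of $\|Au-f\|^2+\|u\|^2/\log(n+1)$ on $R(P_n)$ converge to $y$.

For Theorem~\ref{T:3} we change the equation while the process runs, keeping
all earlier answers, as in the resisting oracle method of \cite{NY}. Fix
$f\ne0$. Let $\mathcal E$ be the set of pairs $(A,y)$ such that $A$ is compact
and injective and $Ay=f$, with the distance $\|A-A'\|+\|y-y'\|$. We write
$p\otimes\phi$ for the operator $u\mapsto(u,\phi)p$.

\begin{lemma}\label{L:4}
Let $(A,y)\in\mathcal E$, $(y',\phi)=1$, $(y,\phi)\ne0$, and
$A'=A+(f-Ay')\otimes\phi$. Then $(A',y')\in\mathcal E$. Moreover, $A'x=Ax$ if
$x\perp\phi$, and $A'^*x=A^*x$ if $A^*x\perp y'-y$.
\end{lemma}

\begin{proof}
We have $A'=A\big(I+(y-y')\otimes\phi\big)$. The second factor is invertible,
because $1+(y-y',\phi)=(y,\phi)\ne0$. The other assertions follow by
substitution.
\end{proof}

\begin{lemma}\label{L:5}
Suppose that pairs $(A_k,y_k)\in\mathcal E$ are constructed successively, and
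that each can be taken arbitrarily close to its predecessor. After the $k$-th
pair is chosen, let a neighborhood $O_k$ of it be prescribed. Then the pairs
can be chosen so that they converge to a pair in $\mathcal E$, and so that
$O_k$ contains all later pairs and the limit.
\end{lemma}

\begin{proof}
Fix an orthonormal basis $e_i$. Let $U_k$ be the set of bounded operators $A$
with $\mathrm{dist}(e_i,R(A^*))<1/k$ for $i\le k$. It is open in the operator
norm, and $\bigcap_kU_k$ is the set of injective operators. Around
$(A_k,y_k)$ take a closed ball of positive radius at most $1/k$ that lies in
$O_k$, in $U_k\times H$, and in the preceding ball. Choose the next pair in
the interior of this ball. The limit belongs to all the balls, so its operator
is injective. Compactness and the equation pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:3}]
Assume that for every $(A,y)\in\mathcal E$ the process makes finitely many
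adjoint evaluations and $u_n\to y$ weakly.

Run the process on $(A,f)$ for $n$ steps. Let $L$ be the span of the vectors
$x_k$ of the forward steps and the vectors $A^*x_k$ of the adjoint steps. Call
$(A,y,n)$ a \emph{position} if $(A,y)\in\mathcal E$ and $y\notin L$. Every
pair in $\mathcal E$ gives a position with $n=0$. A position $(A',y',n')$
\emph{extends} $(A,y,n)$ if $n'\ge n$ and the first $n$ answers are the same.

Given a position, let $h$ be the vector that the next step would add to $L$.
Put $\phi=(y-P_Ly)/\|y-P_Ly\|^2$, where $P_L$ projects onto $L$. For any
$e\ne0$ orthogonal to $L$, $y$ and $h$, set
\be\label{e13}
 y'=y+e,\qquad A'=A-(Ae)\otimes\phi .
\ee
By Lemma~\ref{L:4}, $(A',y')\in\mathcal E$, the first $n$ answers are
unchanged, and the next step adds the same $h$. Since $(y',e)\ne0$, we have
$y'\notin L+\R h$. So $(A',y',n)$ and $(A',y',n+1)$ are positions that extend
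the given one. This has two uses. With $e$ small, we \emph{advance} one step
with an arbitrarily small change of the pair. With $\|e\|$ prescribed, we can
still make $\|A'-A\|$ arbitrarily small, because $A$ is compact and $e$ ranges
over an infinite-dimensional subspace.

\medskip
\emph{Claim. For any $\ve,R>0$, a position $(A,y,n)$ has an extension whose
pair is within $\ve$ of $(A,y)$ and in which some step $k>n$ is an adjoint
evaluation or has $\|u_k\|>R$.}
\medskip

Let $\rho=\ve/3$, and choose $\eta>0$ with
$\eta+2\eta(\|y\|+1)/\rho<\ve/3$. By \eqref{e13} with $\|e\|=R+1$, pass to a
position $(A_1,y_1,n)$ in the open set
$$O=\{(A',y'):\ \|A'-A\|<\eta,\ \|y'\|>R\}.$$
Advance repeatedly within $O$, as in Lemma~\ref{L:5}. Stop as soon as the next
step is an adjoint evaluation, or some $u_k$ with $k>n$ has norm greater than
$R$. We must stop. Otherwise the limit equation has a solution of norm greater
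than $R$, while $\|u_k\|\le R$ for all $k>n$, contrary to weak convergence.

Let $(A_2,y_2,n_2)$ be the position reached, and $L_2$ its subspace. No
adjoint evaluation was made after step $n$, and all increments of the solution
were orthogonal to $L$. So $y_2-y$ is orthogonal to all the adjoint answers.

We now return to a neighborhood of $y$. Take $e$ orthogonal to $L_2$, $y$ and
$y_2$, with $\|e\|=\rho$ and $\|A_2e\|<\eta$. Put
$$y_3=y+e,\qquad \psi=y_2-P_{L_2}y_2\ne0,\qquad
 \phi=s\psi+\frac{1-s(y,\psi)}{\rho^2}\,e ,$$
where $s\ne0$ is so small that $\|\phi\|\le2/\rho$. Then $\phi\perp L_2$,
$(y_3,\phi)=1$ and $(y_2,\phi)=s\|\psi\|^2\ne0$. By Lemma~\ref{L:4}, the
operator $A_3=A_2+(f-A_2y_3)\otimes\phi$ gives the same first $n_2$ answers,
and $(A_3,y_3)\in\mathcal E$. Since $(y_3,e)\ne0$, the triple $(A_3,y_3,n_2)$
is a position. Furthermore,
$$\|f-A_2y_3\|\le\|(A-A_2)y\|+\|A_2e\|\le\eta(\|y\|+1).$$
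Hence $\|A_3-A\|+\|y_3-y\|<2\ve/3$. One more small advance proves the claim.

Apply the claim successively with $R=1,2,\dots$, as in Lemma~\ref{L:5}. The
limit pair belongs to $\mathcal E$ and gives all the recorded answers. On this
equation the process makes infinitely many adjoint evaluations, or the
sequence $u_k$ is unbounded. Both contradict our assumption.
\end{proof}

\section{Stable solution of (1) with one adjoint evaluation}\label{S:3}

Suppose that only $f_\delta$ is known, where $\|f_\delta-f\|\le\delta$. No
method that uses finitely many forward evaluations for each $\delta$ is a
regularization method for all the equations in Theorem~\ref{T:1}. Indeed,
running it with $f_\delta=f$ for $\delta=1,\frac12,\frac13,\dots$, and always
returning the latest result, gives a forward process.

Let $v_k^\delta$ be the iterates \eqref{e2} with $f_\delta$ in place of $f$,
and put $|v|_a^2=\|Av\|^2+a\|v\|^2$. The number $\|A^*g\|$ is enough to
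compute these iterates.

\begin{theorem}\label{T:4}
Let $A,e_i,w_j,g$ be as in Theorem~\ref{T:2}, and let $\mathrm{span}\{e_i\}$
be a core for $A$, which is automatic for bounded $A$. There is a procedure,
using $g$ and $\|A^*g\|$, with the following properties almost surely. Given
$f_\delta\in H$, $a>0$, $k\ge1$ and $\ve>0$, it stops after finitely many
evaluations $Ae_i$ and returns a vector $\tilde v_k$. There is a random
$\ve_0>0$, which depends on $A$ but not on $f_\delta,a,k$, such that
\be\label{e14}
 |\tilde v_k-v_k^\delta|_a\le\ve\qquad\hbox{whenever }\ve\le\ve_0 .
\ee
\end{theorem}

\begin{proof}
Let $\Phi(v)$ minimize $\|Au-f_\delta\|^2+a\|u-v\|^2$ over $u\in D(A)$, and
put $w_*=f_\delta-A\Phi(v)$. The Euler equation is
\be\label{e15}
 (w_*,Ah)=a(\Phi(v)-v,h),\qquad h\in D(A).
\ee
So $w_*\in D(A^*)$ and $A^*w_*=a(\Phi(v)-v)$. Subtracting the equations
\eqref{e15} for $v$ and $v'$, with $h=\Phi(v)-\Phi(v')$, we get
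$|h|_a^2=a(v-v',h)$. Thus $\Phi$ does not increase distances in the norm
$|\cdot|_a$, and it suffices to perform each of the $k$ steps with error at
most $\ve/k$.

For $u\in D(A)$ and $w\in D(A^*)$ we have the Prager--Synge identity \cite{PS}
\be\label{e16}
\begin{split}
 \|f_\delta-Au-w\|^2&+a^{-1}\|a(u-v)-A^*w\|^2\\
 &=|u-\Phi(v)|_a^2+\|w-w_*\|^2+a^{-1}\|A^*(w-w_*)\|^2 .
\end{split}
\ee
Indeed, with $p=u-\Phi(v)$ and $q=w-w_*$, the left side is
$\|Ap+q\|^2+a^{-1}\|ap-A^*q\|^2$, and the cross terms cancel.

Enumerate the triples $(n,u,c)$, where $n\ge1/\ve$, $u$ is a rational
combination of $e_1,\dots,e_n$, and $c$ is a finite rational sequence. For
each triple put $w=\sum c_jw_j$ and compute
$$\Delta=\|f_\delta-Au-w\|+a^{-1/2}\Big(\Big\|a(u-v)-\sum_{i\le n}(w,Ae_i)e_i
 \Big\|+\|c\|_{\ell^2}\,s_n^{2/3}\Big).$$
This uses only $Ae_1,\dots,Ae_n$ and $\|A^*g\|$. Accept the first $u$ for
which $\Delta<\ve/k$.

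The sum in $\Delta$ equals $P_nA^*w$. The search ends, because we can take $u$
and $w$ close to $\Phi(v)$ and $w_*$ in the graph norms, and then take $n$
large. Let $\ve_0=1/n_0$, with $n_0$ from Lemma~\ref{L:1}. If $\ve\le\ve_0$,
then
$$\|(I-P_n)A^*w\|\le\|c\|_{\ell^2}\,\tau_n\le\|c\|_{\ell^2}\,s_n^{2/3},$$
and \eqref{e16} gives $|u-\Phi(v)|_a\le\Delta<\ve/k$.
\end{proof}

Fix $a$ and take $\ve=\delta$. For small $\delta$, the computed and exact
iterates differ by at most $\delta/\sqrt a$, and their residuals by at most
$\delta$. Hence every error estimate for $v_k^\delta$ holds for $\tilde v_k$
with an additional term $\delta/\sqrt a$. In particular, it is shown in
\cite[Section 3]{R} that $v^\delta_{k(\delta)}\to y$ if $k(\delta)\to\infty$
and $\delta k(\delta)\to0$. Almost surely the same holds for
$\tilde v_{k(\delta)}$, for all $f\in R(A)$ and all admissible $f_\delta$.

\section{Equation (1) with a priori information}\label{S:4}

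Suppose now that the adjoint is not available at all, but $y$ is known to lie
in a set $M$. In this section a process is deterministic and forward, and it
must tolerate errors of its own choosing. Together with $x_n$ it names a
number $\ve_n>0$, and it may receive any $h_n$ with $\|h_n-Ax_n\|<\ve_n$. Such
answers are called \emph{admissible} for $A$. We say that the process
\emph{solves} $M$ if $\|u_n-y\|\to0$ for every bounded injective $A$, every
$y\in M$, $f=Ay$, and all admissible answers.

Two classical arguments give convergence: Tikhonov's, in which $M$ is compact,
and the passage from weak to strong convergence when $\|y\|$ is known. The
next theorem shows that their combination exhausts the possibilities. Let $M'$
be the set of those $y\in M$ to which some sequence in $M$ converges weakly
but not strongly.

\begin{theorem}\label{T:5}
A nonempty bounded Borel set $M\subset H$ is solved by some process of the
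above kind if and only if $M'$ can be covered by countably many compact sets.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let compact sets $K_1\subset K_2\subset\dots$ cover $M'$.
We may assume that $K_m$ contains the first $m$ points of a dense sequence in
$M$. In round $n$, take a finite $n^{-2}$-net $F_{mn}$ of $K_m\cap M$, lying
in this set, for each $m\le n$. Measure the residuals $\|Az-f\|$ at the points
of these nets with tolerance $n^{-2}$. If some $F_{mn}$ contains a point with
measured residual at most $1/n$, let $z_n$ be such a point with the least $m$.
Otherwise let $z_n$ minimize the measured residual on $F_{nn}$. Return $z_n$
until the next round is completed.

Since $\mathrm{dist}(y,F_{nn})\to0$, we have $Az_n\to f$. As $M$ is bounded
and $A$ is injective, $z_n\to y$ weakly. If $y\notin M'$, the convergence is
strong by definition. If $y\in K_m$, then for large $n$ some point of $F_{mn}$
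has measured residual at most $(\|A\|+1)n^{-2}\le1/n$. Hence $z_n\in K_m$, and
the convergence is again strong.

\emph{Necessity.} We use the theorem of Kechris and Saint Raymond
\cite[Corollary 21.23]{K}: an analytic subset of a Polish space either is
covered by countably many compact sets, or contains a closed subset of the
space homeomorphic to $\mathbb N^{\mathbb N}$.

For $c>0$, let $M^c$ be the set of nonzero $y\in M$ that are weak limits of
sequences $z_i\in M$ with $\|z_i-y\|\ge c$. It is a projection of a Borel
subset of $H\times H^{\mathbb N}$, so it is analytic. Suppose that $M'$ is not
covered by countably many compact sets. Then the same is true of some $M^c$.
So $M^c$ contains a nonempty closed set $F$ in which no point has a compact
neighborhood.

Assume that a process solves $M$. Choose a compact injective $A$ and $y\in F$,
and define $\mathcal E$ with $f=Ay$.

\medskip
\emph{Claim. Let $(A,y)\in\mathcal E$, $y\in F$, and let a finite record of
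answers be admissible for $A$. Arbitrarily close to $(A,y)$ there is
$(A',y')\in\mathcal E$ with $y'\in F$, and there is a longer record,
admissible for $A'$, in which some new output $u$ satisfies
$\|u-y\|\ge c/2$.}
\medskip

Let $\ve<c/4$ be so small that the record is admissible for all operators
within $\ve$ of $A$. For $(y,z)\ne0$ put
$$A[z]=A+(f-Az)\otimes\frac{y}{(y,z)} .$$
By Lemma~\ref{L:4}, $(A[z],z)\in\mathcal E$. Also $A[y]=A$, and weak
convergence of $z$ gives norm convergence of $A[z]$, since $A$ is compact.
Take $0<r<\min\{\ve/3,\|y\|\}$ such that $\|A[z]-A\|<\ve/3$ for $\|z-y\|\le r$.

By the choice of $F$, there are $z_i\in F$ with $\|z_i-y\|\le r$ that converge
weakly to some $z$ and satisfy $\|z_i-z\|\ge\rho>0$. The weak topology is
metrizable on bounded sets, and $z_i\in M^c$. So there are $z_i'\in M$ with
$\|z_i'-z_i\|\ge c$ that also converge weakly to $z$. Then $A[z_i']\to A[z]$,
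and $A[z]z=f$. Hence, for a large $i$, the point $z'=z_i'$ and the operator
$B=A[z']$ satisfy
$$z'\ne0,\qquad \|z'-y\|>3c/4,\qquad \|B-A\|<\ve/3,\qquad
 \|Bz-f\|<\rho\ve/3 .$$
Continue the record with the exact values of $B$. Since $Bz'=f$ and $z'\in M$,
some new output $u$ is within $c/4$ of $z'$, and then $\|u-y\|\ge c/2$. End
the record there.

For large $l$ put $\phi_l=(z_l-z)/(z_l-z,z_l)$. The denominator is
$\|z_l-z\|^2+o(1)$. Thus $(z_l,\phi_l)=1$, $\phi_l\to0$ weakly, and
$\limsup\|\phi_l\|\le1/\rho$. These properties persist, and in addition
$(z',\phi_l)\ne0$, after $\phi_l$ is replaced by
$(\phi_l+t_lz')/(1+t_l(z_l,z'))$ with suitable $t_l\to0$. Put
$$A_l=B+(f-Bz_l)\otimes\phi_l .$$
By Lemma~\ref{L:4}, $(A_l,z_l)\in\mathcal E$. Since $Bz_l\to Bz$, we have
$\limsup\|A_l-B\|<\ve/3$, and $A_lx\to Bx$ for every $x$. So for large $l$ the
whole record is admissible for $A_l$, and $(A_l,z_l)$ is within $\ve$ of
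$(A,y)$. This proves the claim.

Apply the claim repeatedly, as in Lemma~\ref{L:5}. Take for $O_k$ the open set
of pairs for which the $k$-th record is admissible. The limit
$(A_\infty,y_\infty)$ lies in $\mathcal E$, $y_\infty\in F\subset M$, and all
the answers are admissible for $A_\infty$. But
$\limsup\|u_n-y_\infty\|\ge c/2$, a contradiction.
\end{proof}

For a sphere $M'$ is empty, so exact knowledge of $\|y\|$ replaces the
adjoint. For the union of two concentric spheres of different positive radii,
$M'$ is the inner sphere. So it is not enough to know that $\|y\|$ equals $1$
or $2$.

A closed bounded convex set $M$ is solved if and only if it is compact.
Indeed, if $M$ is not compact, then there is $z\in M'$, and
$(M+z)/2\subset M'$. If countably many compact sets covered $M'$, the same
would be true of $M$. By Baire's theorem, some nonempty relatively open subset
of $M$ would then be totally bounded. This subset contains a homothetic copy
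of $M$, so $M$ would be compact.

\end{document}
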